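# Ties defeat every timescale separation in Feudal Q-learning, even without feedback

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- Constructs hierarchies whose low-level values converge while the high-level values oscillate.
- Shows that no monotone timescale separation, however extreme, prevents this.
- Proves that the tie-breaking of tabular Q-learning can iterate piecewise linear maps.
- Interprets the basic oscillation as fictitious play inside a single learner.

## ABSTRACT

Convergence arguments in Hierarchical Reinforcement Learning often let the high level learn more slowly than the low level. We study the limits of this device when the optimal low-level Q-function does not even depend on the high-level policy, but several low-level actions are optimal. One might expect a sufficiently slow high level to average over the low level's choices. We show that this is false for $\epsilon$-greedy exploration and for rapidly cooled Boltzmann exploration. For every pair of Robbins–Monro step-sizes whose ratio decreases to zero, there is a finite problem on which Feudal Q-learning fails to converge with probability at least $0.99$. A single problem defeats all computable schedules of this kind, each with positive probability. The proof shows that the vanishing errors of ordinary Q-learning can be programmed: through the ties they break, they iterate a prescribed piecewise linear map.

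## 1. Introduction

In Feudal Reinforcement Learning (RL) [1], a high-level policy sets goals and a low-level policy is rewarded for reaching them. The low level is often indifferent between actions that matter to the high level. Two routes may reach a goal equally quickly, or the goal may already have been reached. A greedy learner then chooses according to its remaining estimation errors.

Manenti and Iannelli [2] state a convergence theorem for Feudal Q-learning, using Two-Timescale Stochastic Approximation [3]. They require the ratio of the high-level step-size to the low-level one to vanish. They also require Lipschitz policies, which excludes $\epsilon$-greedy exploration, and they assume unique maximizers to simplify the analysis. We ask whether a stronger timescale separation can compensate for dropping these two restrictions. It cannot, even when the low-level problem receives no feedback from above.

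The other closest works assume that the low level settles. Dietterich's analysis of MAXQ [4] requires exploration policies that converge to a greedy policy with a fixed tie-breaking order. Carvalho et al. [5,6] obtain high-level convergence when the dynamics induced by the low level converge. Our examples are consistent with these results, because our low-level *policy* does not converge. They show that convergence of the low-level *values* cannot replace that hypothesis at any timescale separation.

Ties are known to make the allocations of Thompson sampling unstable [7] and to make $\epsilon$-greedy learners risk averse [8]. Counterexamples for Q-learning have been found with linear function approximation [9] and with coarse representations [10]. Our learner is tabular and finds the correct values. To our knowledge, it was not known that the choices of such a learner can resist arbitrarily slow averaging.

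Several ingredients come from other subjects. Our clock is a Shapley-type cycle of fictitious play [11,12]. Simulating a map by clocked registers follows Branicky [13]. Storing a sequence in a Cantor-set parameter follows Siegelmann and Sontag [14], and the selection of that parameter is in the spirit of Hofbauer and Keller [15]. Learning dynamics in games are known to support computation [16]. What is new here is that these mechanisms can be realized in the errors of one convergent Q-learner.

Our contributions are the following:

- We give an explicit problem, with only one state at which actions are tied, that defeats the whole family of step-sizes proposed in [2] (Theorem 1).
- We show that tabular Q-learning can iterate homogeneous piecewise linear maps, with errors logarithmic in the elapsed learning time (Lemma 4).
- We deduce that no monotone timescale separation guarantees convergence of the high-level values or of the greedy goal (Theorem 2).

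*Notation.* An *interval* is a set of consecutive episodes, and $\Delta f$ is the increment of $f$ over it. A condition holds *throughout* an interval if it holds at the start of each of its episodes. We write $\|\cdot\|$ for the infinity norm and $\operatorname{clip}(u,v)=\max(-v,\min(u,v))$.

## 2. Problem formulation

### 2.1. Feudal Q-learning updates

Consider a finite Markov Decision Process with reward $r$. Every $T$ steps the high level selects a goal $\omega$. The low-level state $s^{\mathrm l}$ consists of the system state, the current goal, and the number of steps since that goal was selected. The low level has its own reward $r^{\mathrm l}$. The updates of [2] are

$$Q^{\mathrm h}(s_k,\omega)\leftarrow(1-\beta(n))Q^{\mathrm h}(s_k,\omega)+\beta(n)\Big[\sum_{i=0}^{T-1}(\gamma^{\mathrm h})^ir(s_{k+i},a_{k+i})+(\gamma^{\mathrm h})^T\max_{\omega'}Q^{\mathrm h}(s_{k+T},\omega')\Big]\tag{1a}$$

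when $T$ divides $k$, and, at every step,

$$Q^{\mathrm l}(s^{\mathrm l}_k,a_k)\leftarrow(1-\alpha(n))Q^{\mathrm l}(s^{\mathrm l}_k,a_k)+\alpha(n)\Big[r^{\mathrm l}(s^{\mathrm l}_k,a_k)+\gamma^{\mathrm l}\max_aQ^{\mathrm l}(s^{\mathrm l}_{k+1},a)\Big].\tag{1b}$$

We add two standard conventions. First, the available actions and goals may depend on the state, and the tables contain only reachable pairs. Second, training restarts from an initial state after each episode, as in the experiments of [2]. Our episodes end in an absorbing state with zero rewards and zero table entries. The index $n$ counts episodes, and $Q^{\mathrm h,n},Q^{\mathrm l,n}$ are the tables at the start of episode $n$. Put $A(n)=\sum_{m<n}\alpha(m)$.

**Assumption 1 (Step-sizes).** The positive sequences $\alpha,\beta$ are square-summable and not summable. The ratio $\beta(n)/\alpha(n)$ is nonincreasing and tends to zero.

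**Assumption 2 (Exploration).** With probability $\epsilon(n)$ the low level acts uniformly. Otherwise it uses the Boltzmann distribution of $Q^{\mathrm l}$ at temperature $\tau(n)\ge0$, where

$$\epsilon(n)\to0,\qquad \tau(n)e^{A(n)}\to0.$$

Temperature zero means greedy selection, with exact ties resolved uniformly or by a fixed order. The high-level policy is any function of $n$ and $Q^{\mathrm h}$ that contains a uniform component of weight at least $\epsilon(n)$.

Thus $\tau\equiv0$ gives $\epsilon$-greedy exploration, while $\tau(n)>0$ gives a low-level policy that is Lipschitz for each $n$. A *schedule* is a choice of step-sizes and exploration rules satisfying Assumptions 1 and 2. Some conclusions also use the exploration condition

$$\sum_n\beta(n)\epsilon(n)^2=\infty.\tag{2}$$

### 2.2. Problem statement

A problem, which includes its initial tables, is *feedback-free* if the optimal low-level Q-function $Q^{\mathrm l,*}$ is the same for every high-level policy. We ask whether some schedule makes $Q^{\mathrm h,n}$ converge almost surely (a.s.) on all finite feedback-free problems.

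## 3. Non-convergence of Feudal Q-learning without feedback

We first describe a class of problems and the behaviour of Q-learning on it, and then state the main results. Fix $T=2$ and arbitrary $\gamma^{\mathrm h},\gamma^{\mathrm l}\in(0,1)$. Write $\gamma=\gamma^{\mathrm l}$ and $g=\sqrt\gamma$.

### 3.1. Switching networks

A *network* has three kinds of states. The *switches* $x\in\mathcal X$ have two or three actions. The *cells* $y$ have one action, which ends the episode. Each pair $(x,a)$ has its own *corridor*, a deterministic path of $D$ states with one action each, where $D$ is even.

Transitions are given by *direct links* $p_{x,a,y}\ge0$ and *delayed links* $p'_{x,a,y}\ge0$. Put $\bar p=p+p'$ and require $\sum_y\bar p_{x,a,y}\le1/2$. Action $a$ at $x$ leads to $y$ with probability $p_{x,a,y}$, and otherwise enters its corridor. The last corridor state leads to $y$ with probability $p'_{x,a,y}/(1-\sum_{y'}p_{x,a,y'})$, and otherwise ends the episode.

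At the initial state $s_0$, both the goals and the actions are $1$ and $2$. Action $i$ leads to door $i$ and earns low-level reward $1$ if the goal is $i$. All other low-level rewards are zero. Door $i$ has one action, which leads to a uniformly chosen switch with probability $\varrho/i$ and otherwise ends the episode. Here $\varrho\in(0,1)$. Inside the network only an idle goal $\omega_0$ is available.

Since $D$ is even, each network state corresponds to exactly one low-level state. The problem is feedback-free: $Q^{\mathrm l,*}$ is $1$ for the requested action at $s_0$ and $0$ elsewhere.

The reward $r$ is $\pm1$ for the actions of one *output switch* $o$, and zero elsewhere. We take $Q^{\mathrm h,0}=0$. At each visit to $o$, the entry $J_n:=Q^{\mathrm h,n}(o,\omega_0)$ therefore obeys

$$J_{n+1}=(1-\beta(n))J_n+\beta(n)r(o,a).\tag{3}$$

To initialize the low level, choose *offsets* $N_{x,a}(0)\ge0$ that sum to the same number $L$ at every switch. The entry $e_y$ of cell $y$ starts in $(0,1]$, with logarithm within $1$ of $-\sum_{x,a}\bar p_{x,a,y}N_{x,a}(0)$. Every other network entry starts at the largest initial value of a cell reachable from its state, or at zero if there is none. The entries at $s_0$ and at the doors start at their optimal values.

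### 3.2. Q-learning in a switching network

The *mass* of an event over an interval is the sum of $\alpha(n)$ over the episodes in which it occurs. Its *$\beta$-mass* is defined likewise. Let $N_{x,a}(n)$ be the offset of $(x,a)$ plus its mass before episode $n$. We measure time by $t(n)=\sum_aN_{x,a}(n)$ at one distinguished switch, so that $t(0)=L$.

At a given switch, write $q_a$ for the low-level entries and $V=\max_aq_a$. A use of $a$ is called *greedy* if $q_a\ge V/2$, and *exploratory* otherwise.

**Definition 1 (Regular run).** Given $\xi\in(0,1/2)$, a run is *regular* if:

- **(P1)** The sum of $\alpha(n)^2$ over the episodes that enter the network is at most $\xi^2$.
- **(P2)** On every interval, the mass of each network transition $(s,a,s')$ is within $\xi$ of $P(s'|s,a)$ times the mass of $(s,a)$. The masses of any two switches are also within $\xi$ of each other.
- **(P3)** On every interval, the exploratory uses at each switch have mass at most $\xi(\Delta t+1)$.
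- **(P4)** $\liminf t(n)/A(n)>0$, and every switch has infinite total $\beta$-mass.

**Lemma 1 (Probability of a regular run).** *For every schedule and all $\xi,\eta>0$, the following holds for all large $n_0$. The event $\mathcal N$ that no episode before $n_0$ enters the network has probability at least $(1-\varrho)^{n_0}$. Given $\mathcal N$, the run is regular with probability at least $1-\eta$. For fixed states and initial tables, the threshold on $n_0$ does not depend on $\varrho$ or on the link probabilities.*

Put $\underline\kappa_y=\sum_x\min_a\bar p_{x,a,y}$ and $\overline\kappa_y=\sum_x\max_a\bar p_{x,a,y}$. Let $\mu$ be $\gamma/4$ times the smallest nonzero direct link. A network is *admissible* if every switch has a direct link and

$$0<\underline\kappa_y\le\overline\kappa_y\le\frac{1-g}{100}\quad\text{for all }y,\qquad g^D\le\frac{(1-g)\mu}{2}.\tag{4}$$

From now on, $\xi$ is a sufficiently small constant. Both $\xi$ and the constants in $O(\cdot)$ depend only on $\gamma$ and the network, uniformly as long as the nonzero links stay bounded away from zero. They do not depend on $L$, the offsets, the schedule, the run, or the interval.

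Each visit multiplies a cell's entry by $1-\alpha(n)$. On a regular run, (P1) and (P2) therefore give

$$\log e_y(n)=-\sum_{x,a}\bar p_{x,a,y}N_{x,a}(n)+O(1).\tag{5}$$

Let $E_x$ and $\kappa_x$ be the maxima of $e_y$ and $\overline\kappa_y$ over the cells directly linked from $x$. Call $x$ *shielded* on a run if no cell with a delayed link from $x$ ever exceeds $E_x$. An action is *dominated* if all its directly linked cells have $e_y\le\mu E_x$. It is *negligible* if they all have $e_y\le E_x/t^2$.

**Lemma 2 (Behaviour of a switch).** *Let $x$ be shielded on a regular run of an admissible network.*

*a) All entries at $x$ and at states reachable from $x$ are $O(E_x)$. Moreover, $\log q_a=\log E_x+O(1)$ for every action $a$.*

*b) If $a$ is dominated throughout an interval, then*
$$\Delta N_{x,a}\le\frac{9\kappa_x}{1-g}\Delta t+O(1)\le0.09\,\Delta t+O(1).$$

*c) Suppose that $x$ has no delayed links, and put $H=-\Delta\log E_x$. On every interval, $\Delta N_{x,a}\ge H-O(1)$. If $a$ is negligible throughout the interval, then $\Delta N_{x,a}=H+O(1)$.*

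Lemmas 1 and 2 are proved in Appendix A. By Eq. (5), a cell stores a linear form in the past choices. Part b) says that a switch mostly selects an action linked to its largest cell. Part c) supplies memory: two negligible actions receive the same mass up to a constant, however long the interval.

### 3.3. A clock and a programmable network

The *clock*, with parameters $R\ge30$ and $\delta>0$, is a switch with actions $j\in\mathbb Z_3$ and three cells $y_j$. Action $j$ has a single direct link, of probability $\delta$, to $y_j$. It has delayed links of probability $(R+1)\delta$ to $y_{j-1}$ and of probability $\delta$ to each of the other two cells. No other switch is linked to these cells.

We measure $t$ at the clock and write $N_j$ for its masses, with offsets $(N_0,N_1,N_2)=(L,0,0)$. Eq. (5) becomes

$$\log e_{y_j}=-\delta(t+u_j)+O(1),\qquad u_j:=N_j+RN_{j+1}.\tag{6}$$

**Lemma 3 (Geometrically growing phases).** *Let $\delta$ be small in terms of $R$ and $\gamma$. Consider an admissible network containing the clock, with $L$ large. Every regular run on which the clock is shielded splits into phases $k=1,2,\dots$, starting at times $t_k$ with $t_1=L$, such that:*

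*a) $0.9Rt_k\le t_{k+1}\le2Rt_k$;*

*b) $N_k\ge t-1.05t_k$ during phase $k$, and $N_k\ge0.95t_{k+1}$ at its end;*

*c) the two actions other than $k$ are dominated while $2t_k\le t\le4t_k$.*

*Action indices are read modulo $3$.*

We call $F:\mathbb R^\ell\to\mathbb R^\ell$ *piecewise linear* if

$$F_i(z)=\max_{\lambda\in\mathcal L_i^{+}}\lambda(z)-\max_{\lambda\in\mathcal L_i^{-}}\lambda(z)\tag{7}$$

for finite nonempty lists $\mathcal L_i^\pm$ of linear forms. Functions of this form are closed under linear combinations, maxima and minima.

**Lemma 4 (Q-learning iterates piecewise linear maps).** *For every such $F$ there are an admissible network and a constant $C$ with the following property. Let $L$ be large, and let $\|Z_0\|,\|F(Z_0)\|\le L$. For suitable offsets, every regular run defines vectors $Z_1,Z_2,\dots$, whose coordinates are differences of action masses, such that*

$$\|Z_{k+1}-F(Z_k)\|\le C(k+\log L),\qquad k\ge0.\tag{8}$$

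*If the last coordinate satisfies $bZ_{k,\ell}/k\to+\infty$ for a sign $b$, then $\liminf_nbJ_n\ge0.8$.*

*The states, $C$, $\xi$ and the threshold on $L$ depend only on $\gamma$, the sizes of the lists, and a bound on their coefficients. The links are affine in those coefficients. The offsets depend only on $L$, $Z_0$ and $F(Z_0)$.*

These lemmas are proved in Appendices B and C.

### 3.4. Main results

We say that *the low level is learned* on a run if every pair in both tables is visited infinitely often and $Q^{\mathrm l,n}\to Q^{\mathrm l,*}$. The clock alone already defeats the usual step-sizes.

**Theorem 1 (Failure of polynomial separation).** *There is an initialized network with one switch and three cells that has the following property. Consider any schedule with*

$$\liminf_n\frac{\beta(n)A(n)}{\alpha(n)}>0.\tag{9}$$

*For every $\eta>0$ there is $n_0$ such that, for every $\varrho$, the sequence $J_n$ fails to converge on an event of probability at least $(1-\eta)(1-\varrho)^{n_0}$. Under (2), the low level is learned on this event.*

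**Proof.** See Appendix B. □

Condition (9) holds whenever $\alpha(n)\asymp n^{-E_\alpha}$ and $\beta(n)\asymp n^{-E_\beta}$ with $1/2<E_\alpha<E_\beta\le1$. This covers the entire family in [2, Eq. (24)]. It leaves open much slower choices, such as $\beta(n)\asymp1/(n\log n)$. The next theorem rules these out as well.

**Theorem 2 (Failure of every separation).** *There are a Cantor set $\Theta$ and finite feedback-free problems $\mathcal P(\theta,\varrho)$, for $\theta\in\Theta$ and $\varrho\in(0,1)$, that share their states, rewards and initial tables and have the following property.*

*For every schedule and $\eta>0$ there is $n_0$ such that, for every $\varrho$ and every $\theta$ in a dense $G_\delta$ subset of $\Theta$, with probability at least $(1-\eta)(1-\varrho)^{n_0}$:*

*a) $\limsup_nJ_n\ge3/4$ and $\liminf_nJ_n\le-3/4$;*

*b) under (2), the low level is learned and the greedy goal at $s_0$ changes infinitely often.*

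*The subset may depend on the schedule, $\eta$ and $\varrho$.*

**Proof.** See Appendix D. □

**Corollary 1.** *Every schedule fails to converge with probability at least $0.99$ on some finite feedback-free problem. For any countable family of schedules, such as the computable ones, there is a single such problem on which each fails with positive probability.*

**Proof.** For the first claim, take $\eta$ and then $\varrho$ small. For the second, take $\eta=\varrho=1/2$ and intersect countably many dense $G_\delta$ sets. □

In these problems the fast equilibrium is the constant $Q^{\mathrm l,*}$. For a fixed policy extraction map, the slow ODE is then that of ordinary Q-learning. Both ODEs are globally asymptotically stable, as the argument of [2] requires. The obstacle is that the extraction map is discontinuous at $Q^{\mathrm l,*}$, or has Lipschitz constants that diverge with $n$. Theorem 2 shows that strengthening the condition $\beta/\alpha\to0$ cannot overcome it.

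## 4. Game-theoretic interpretation

In [2], the two levels are viewed as players in a game. In our networks that game places no constraint on the low level, since all its choices inside the network are best responses. The oscillation comes from a different game, which the low level plays against its own past.

Consider the symmetric game in which action $j$ earns $-1$ against $j$, earns $-R$ against $j+1$, and earns $0$ against $j-1$. This is rock–paper–scissors with losses much larger than gains. The quantity $-u_j$ in Eq. (6) is the cumulative payoff of $j$ against the clock's history. Choosing the action with the largest cell thus amounts, up to a bounded error, to fictitious play. Lemma 3 is a robust version of the expanding cycle of [11,12].

Discounting makes this possible. A delayed link reduces a cell's error as effectively as a direct link does, but has almost no influence on the choice at the switch. An action can therefore modify cells that it effectively does not read.

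## 5. Conclusions and outlook

A convergent low-level Q-learner can present the high level with an environment that has no average on the high level's timescale, however slow that timescale is. A general convergence theorem must therefore control how ties are resolved.

The constructions use exact ties, exact arithmetic and a chosen optimistic initialization. The relevant errors are exponentially small in $A(n)$, so the results limit what can be proved and do not predict typical finite-precision behaviour. We have not treated step-sizes indexed by visit counts, non-monotone step-size ratios, or slowly cooled Boltzmann policies. Whether the failure probability can be made exactly one is also left open.

## Appendix A. Proofs of Lemmas 1 and 2

We will use the following form of summation by parts.

**(S)** Suppose that every sum of consecutive terms $\sigma_m$ is at most $C\ge0$, and that the weights $w_m\in[0,w]$ are monotone. Then every sum of consecutive terms $w_m\sigma_m$ is at most $wC$.

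Indeed, $w_m=\int_0^w\mathbb 1\{w_m>v\}\,dv$, and each level set is an interval.

*Proof of Lemma 1.* Each episode enters the network with conditional probability at most $\varrho$, which gives the bound on $\mathcal N$. Condition on $\mathcal N$. Then (P1) holds surely for large $n_0$.

All network entries are nonnegative, so $V(n)\ge V(0)e^{-A(n)-1}$ at each switch. Given a visit, the probability of an exploratory use is at most $\epsilon(n)+2\exp(-V(n)/(2\tau(n)))$, with the last term absent if $\tau(n)=0$. By Assumption 2, this is at most $\xi/4$ for $n\ge n_0$ when $n_0$ is large.

The cumulative discrepancies in (P2) and the compensated exploratory masses are finitely many martingales. They start at $n_0$ and have increments bounded by $\alpha(n)$. By Doob's inequality, each leaves $[-\xi/4,\xi/4]$ with probability at most $16\xi^{-2}\sum_{n\ge n_0}\alpha(n)^2$. If none does, (P2) and (P3) hold. A union bound gives the required probability.

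Finally, each episode visits a given switch with conditional probability at least $\varrho/(2|\mathcal X|)$. The compensated mass and $\beta$-mass are $L^2$-bounded martingales, so (P4) holds a.s. □

*Proof of Lemma 2.* We drop the index $x$ from $E$ and $N$, and put $\underline\kappa=\min_y\underline\kappa_y$. The quantity $E$ is nonincreasing. By (5),

$$\underline\kappa\,\Delta t-O(1)\le-\Delta\log E\le\kappa_x\Delta t+O(1).\tag{A.1}$$

The network is acyclic, so each update uses the value that the successor had at the start of the episode.

*1) An entry is comparable to, or larger than, the entries after it.* Let $V(s)$ be the largest entry at $s$. Let $W(s)$ be the largest entry at $s$ or at a state reachable from $s$. By (1b), $W(s)$ is nonincreasing.

Suppose that $P(s'|s,a)=p>0$ and that $V(s')\ge cW(s')$ at all times, with $c\le1$. We claim that

$$Q^{\mathrm l}(s,a)\ge\tfrac12\gamma pc\,W(s').\tag{A.2}$$

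Start $\hat p$ at $1$. At each use of $(s,a)$, replace it by $(1-\alpha)\hat p+\alpha\mathbb 1\{\text{the successor is }s'\}$. Induction gives $Q^{\mathrm l}(s,a)\ge\gamma c\,\hat p\,W(s')$. Unrolling the recursion for $\hat p-p$ and applying (S) and (P2) gives $\hat p\ge p-\xi\ge p/2$. This proves (A.2).

Cells have $c=1$, so $V\ge2\mu E$ at the switch. In particular, every greedy use has $q_a\ge\mu E$. Applying (A.2) backwards along the corridors also gives $W(x)=O(V)$.

*2) A potential for each action.* Let $w_0=q_a$, and let $w_1,\dots,w_D$ be the entries in the corridor of $a$. Define

$$\phi_a=\sum_{i=0}^Dg^iw_i,\qquad\psi_a=\phi_a+\mu E.$$

A use of $a$ that leads directly to $y$ changes $\phi_a$ by $\alpha(\gamma e_y-q_a)$. A use that traverses the corridor exits to a state of value $U\le E$, because $x$ is shielded. It changes $\phi_a$ by

$$\alpha\big[g(\phi_a-w_0)+g^{D+2}U-\phi_a\big]\le\alpha\big[g^DE-(1-g)\phi_a\big].$$

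In both cases $\log\psi_a$ rises by at most $\alpha/\mu$. At a greedy use we have $\phi_a\ge\mu E$. By (4), a greedy traversal therefore lowers $\log\psi_a$ by at least $\alpha(1-g)/4$.

Call an interval *quiet* for $a$ if, at each greedy use of $a$, all its directly linked cells have $e_y\le q_a$. On such an interval, greedy direct transitions do not raise $\psi_a$. By (P2) and (P3), the greedy traversals have mass at least $\Delta N_a/2-\xi(\Delta t+2)$. Taking $2\xi/\mu\le\underline\kappa/8$ and using (A.1), we obtain

$$\Delta\log\frac{\psi_a}{E}\le-\frac{1-g}{8}\Delta N_a+\frac98\kappa_x\Delta t+O(1).\tag{A.3}$$

*3) Part a).* When $V<2E$, as is the case initially, Step 1 gives $W(x)=O(E)$. This remains true one episode later, since $W(x)$ does not rise and $E$ at most halves.

An interval throughout which $V\ge2E$ is quiet for every action. Summing (A.3) over at most three actions and using $27\kappa_x\le1-g$ gives $\Delta\sum_a\log(\psi_a/E)\le O(1)$. Each summand is at least $\log\mu$. Hence $\psi_a=O(E)$ at all times, and so $W(x)=O(E)$.

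For the lower bound, $q_a\ge\mu E/2$ holds initially and just after each greedy use of $a$. Until the next greedy use, $\log q_a$ falls by at most $2\xi(\Delta t+1)$, by (P3). Meanwhile $\log E$ falls by at least $\underline\kappa\Delta t-O(1)$. Thus $\log q_a\ge\log E-O(1)$.

*4) Part b).* An interval throughout which $a$ is dominated is quiet for $a$. By Step 3, the left side of (A.3) is $O(1)$. Rearranging gives the claim.

*5) Part c).* Without delayed links, the corridor entries remain zero. A use of $a$ with successor value $U$ changes $\log q_a$ by

$$\log(1-\alpha)+\log\Big(1+\frac{\alpha\gamma U}{(1-\alpha)q_a}\Big).$$

Let $\Sigma\ge0$ be the sum of the second terms over the interval. Part a) and (P1) give $\Delta N_a=H+\Sigma+O(1)$. If $a$ is negligible throughout, each term of $\Sigma$ is $O(\alpha/t^2)$. By (P2), these terms sum to $O(1)$. □

We next record when the low level is learned. We use a standard averaging fact.

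**(T)** Suppose that a scalar is updated by $v\leftarrow(1-a_n)v+a_nY_n$, with bounded samples $Y_n$. Suppose that each $a_n\in[0,1]$ is determined before its sample and is bounded by a deterministic square-summable sequence. Then, a.s. on $\{\sum a_n=\infty\}$, the limit points of $v$ lie between the lower and upper limits of the conditional means of the samples.

This follows from martingale convergence and (S).

**Lemma 5 (Convergence of the low level).** *Assume (2), and let $n_0$ be so large that $\alpha(n),\beta(n)\le1$ for $n\ge n_0$. In an admissible network, the low level is learned on almost every regular run in $\mathcal N$ on which all switches are shielded.*

**Proof.** The tables do not change before $n_0$. By Lemma 2a) and (A.1), all network entries tend to zero. Each switch entry starts positive, so its action must have infinite mass. By (P2), every network state then has infinite mass.

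At $s_0$, each combination of goal and action has conditional probability at least $\epsilon(n)^2/4$. By (2) and martingale convergence, each has infinite mass and infinite $\beta$-mass a.s. Now apply (T), first to the doors and then to $s_0$. □

## Appendix B. Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Put $\nu=9(R+1)\delta/(1-g)$. By (6) and Lemma 2b), there is $C_0>0$, independent of $L$, with two properties. An action $i$ is dominated whenever $u_i\ge\min_ju_j+C_0$. An action dominated throughout an interval gains mass at most $\nu\Delta t+C_0$.

Consider phase $k$, let $j=k\bmod3$, and set

$$G^+=u_{j+1}-u_j=-N_j-(R-1)N_{j+1}+RN_{j-1},$$
$$G^-=u_{j-1}-u_j=(R-1)N_j-RN_{j+1}+N_{j-1}.$$

The phase ends at the first episode with $G^+\le0$. We prove by induction that it starts with $N_{j-1}\ge0.95t_k$ and $G^-\ge0$. The offsets give this for $k=1$. The hypothesis implies that $G^+$ starts in $[0.9Rt_k,Rt_k]$.

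Put $B=2R\nu t_k+C_0+R$. Taking $\delta$ small and then $L$ large ensures $B\le R^{-4}t_k$. As long as $t\le2Rt_k$, an action dominated throughout an interval gains at most $B$. The estimates below show that the phase ends within this range.

First consider the stage before $G^+$ drops below $C_0$, measuring increments from the start of the phase. Here $\Delta N_{j+1}\le B$, so

$$G^-\ge\Delta t-(R+1)B.$$

Action $j-1$ is therefore dominated once $\Delta t\ge(R+2)B$, which gives $\Delta N_{j-1}\le(R+4)B$. On any interval,

$$\Delta G^++\Delta t=(R+1)\Delta N_{j-1}-(R-2)\Delta N_{j+1}.\tag{B.1}$$

During this stage the right side is at most $2R^2B$ in absolute value. Since $t\to\infty$, the stage ends, and its duration is within $3R^2B$ of the initial value of $G^+$. At its end, $0.9Rt_k\le t\le(R+2)t_k$ and $G^-\ge Rt_k/2$. These estimates also prove c).

For the next $(R+3)B$ units of time, $G^-$ stays above $C_0$, because it falls at rate at most $R$. Action $j-1$ thus gains at most $B$ more. By (B.1), $G^+$ reaches zero within this time. This proves a).

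During the whole phase, the actions other than $j$ gain at most $3RB\le0.05t_k$. Hence $N_j\ge t-1.05t_k$. At the end this is at least $0.95t_{k+1}$, since $t_{k+1}\ge27t_k$. This proves b). The next phase's $G^-$ is the present $-G^+\ge0$, which completes the induction. □

*Proof of Theorem 1.* Take the clock alone, with $R=30$. Choose $\delta$ small, then $D$ satisfying (4), then $L$ large. The clock is always shielded, since all three cells are directly linked from it. Make it the output switch, with reward $+1$ for action $0$ and $-1$ for the other actions. By Lemmas 1 and 5, it suffices to show that $J_n$ diverges on every regular run.

Let $I_k$ be the interval on which $2t_k\le t\le4t_k$, and let $B_k$ be the $\beta$-mass of the clock on $I_k$. By (9) and (P4), $\beta(n)/\alpha(n)\ge c/t(n)$ eventually, for some $c>0$. Hence $\liminf B_k>0$.

By Lemmas 2b) and 3c), the actions other than $k$ have mass at most $0.18\Delta t+O(1)$ on every subinterval of $I_k$. Applying (S) with weights $\beta/\alpha$ bounds their $\beta$-mass on $I_k$ by $0.18B_k+o(1)$.

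Suppose that $J_n\to J$. Summing (3) over $I_k$ for $k\equiv0\pmod3$ gives

$$o(1)\ge B_k\,(0.64-J-o(1)).$$

Thus $J\ge0.64$. The same argument for $k\equiv1\pmod3$ gives $J\le-0.64$, a contradiction. □

## Appendix C. Proof of Lemma 4

### C.1. Construction

Let $K_0\ge1$ bound the sum of the absolute coefficients of each form in (7). Put $K=100K_0$ and $R=30K_0$.

Besides the clock, the network has an output switch $o$ with actions $\pm1$ and rewards $r(o,a)=a$. It also has three *banks*, indexed by $j\in\mathbb Z_3$, of $\ell$ *registers* each. Register $x=(j,i)$ is a switch with actions $+1,-1,0$. Its content is

$$z^j_i=N_{x,+1}-N_{x,-1}.$$

Choose the offsets so that $z^2(0)=Z_0$, $z^0(0)=F(Z_0)$ and $z^1(0)=0$. Give each output action the offset $L/2$.

Each new cell has an owner and a *score* $\Lambda_y$, listed in Table 1.

**Table 1.** Cells of the registers and of the output switch.

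| Owner | Cells | Score $\Lambda_y$ |
|---|---|---|
| Action $\pm1$ of $x=(j,i)$ | One for each $\lambda\in\mathcal L_i^\pm$ | $KN_j+\lambda(z^{j-1})-N_{x,\pm1}$ |
| Action $0$ of $x=(j,i)$ | One | $2K(t-N_j)-N_{x,0}$ |
| Action $\pm1$ of $o$ | One | $\pm z^0_\ell$ |

For constants $M$ and $\kappa$, we arrange that

$$\log e_y=\kappa(\Lambda_y-Mt)+O(1).\tag{C.1}$$

By (5) and (P2), the following links achieve this.

1. The owner has a direct link of probability $\kappa$ to its cell. For an output cell, the opposite output action also has a delayed link of probability $\kappa$. The output switch then contributes $-\kappa t+O(1)$ to the logarithm of each of its cells, whatever it chooses.
2. Suppose that the score contains a form $\lambda(z^{j'})$ with coefficients $\lambda_{i'}$; this includes the output scores. Then action $a'$ of register $(j',i')$ has a direct link of probability $\kappa(K_0+1-a'\lambda_{i'})$ to the cell. Together these links contribute $\kappa[\lambda(z^{j'})-\ell(K_0+1)t]+O(1)$.
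3. What remains of $\kappa(Mt-\Lambda_y)$ is a linear form in the three clock masses. Its coefficients are the delayed links from the clock to the cell.

Choose $M$ so large that all these links are at least $\kappa$, and that $\kappa M/2\le\underline\kappa_y\le\overline\kappa_y\le2\kappa M$ for all new cells. Choose $\kappa$ so small that $2\kappa M\le(1-g)/100$ and that these links sum to at most $1/4$ for each action. Next choose $\delta$ small enough for Lemma 3, with $(R+4)\delta\le\kappa M/4$. Finally, choose $D$ to satisfy (4). The network is admissible, and none of these choices involves $L$.

Fix a regular run, with $L$ large. The registers and the output switch are shielded by construction. The clock is shielded as well. Indeed, the new cells have logarithms at most $-\kappa Mt/2+O(1)$, whereas its own cells have logarithms at least $-\kappa Mt/4-O(1)$.

### C.2. Holding and tracking

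In Table 1, the terms that do not involve $K$ total at most $3K_0t$ in absolute value. A register of bank $j$ therefore owns a cell of score at least $K\max(N_j,2(t-N_j))-3K_0t$. Every cell to which it is linked without owning it has score at most $K(t-N_j)+3K_0t$. The gap is at least $Kt/3-6K_0t\ge t$.

For large $L$, a score gap of $t$ makes the ratio of the entries smaller than $t^{-2}$. Thus only a register's own cells matter in deciding which of its actions are negligible. Comparing their scores gives two facts.

- **(H)** If $N_j\le0.6t$, actions $+1$ and $-1$ are negligible in bank $j$. By Lemma 2c), $\Delta z^j=O(1)$ on any interval throughout which this holds.
- **(A)** If $N_j\ge0.7t$, action $0$ is negligible in bank $j$.

Put $m_0=0$. For $k\ge1$, let $m_k$ be the first episode with $t\ge2t_k$. *Period* $k$ runs from $m_k$ to $m_{k+1}$. Define $Z_k=z^{k-1}(m_k)$, with bank indices modulo $3$.

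By Lemma 3b), or by the offsets when $k=0$, we have $N_k\ge0.4t$ during period $k$. Hence (H) applies to the other two banks. In particular, $z^{k-1}=Z_k+O(1)$ during this period.

Consider $z=z^k_i$, and put $\bar z=F_i(Z_k)$. By (7), the best score owned by action $+1$ exceeds the best score owned by action $-1$ by $\bar z-z+O(1)$. During period $k$, Lemma 3a) gives $\log t=O(k+\log L)$. There is consequently a number $\Gamma=O(k+\log L)$ such that action $+1$ is negligible when $z\ge\bar z+\Gamma$, and action $-1$ is negligible when $z\le\bar z-\Gamma$.

By Lemma 2c), $z$ rises by at most $O(1)$ on an interval throughout which $z\ge\bar z+\Gamma$. The symmetric statement also holds. Therefore, for $m_k\le m\le n\le m_{k+1}$,

$$\min(z(m),\bar z)-\Gamma-O(1)\le z(n)\le\max(z(m),\bar z)+\Gamma+O(1).\tag{C.2}$$

For $k=0$ we have $z(0)=\bar z$, and (8) follows.

For $k\ge1$, consider the part of phase $k$ in which $t\ge4t_k$. It lasts at least $22K_0t_k$ units of time, and (A) holds throughout it by Lemma 3b). At its start, $|z-\bar z|\le9K_0t_k$.

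Suppose that $z\ge\bar z+\Gamma$ during all of this part. Then actions $+1$ and $0$ are negligible. By Lemma 2c), each gains $H+O(1)$, where $H\le\Delta t/100+O(1)$. Thus

$$\Delta z=3H-\Delta t+O(1)\le-0.97\,\Delta t+O(1),$$

which takes $z$ below $\bar z$, a contradiction. So $z<\bar z+\Gamma$ at some time in period $k$. Symmetrically, $z>\bar z-\Gamma$ at some time in that period. Applying (C.2) from these two times gives $|z(m_{k+1})-\bar z|\le2\Gamma+O(1)$. This proves (8).

### C.3. The output

Suppose that $bZ_{k,\ell}/k\to+\infty$. Let $k\ge3$ be divisible by $3$. By (H), (C.2) and (8), during periods $k$, $k+1$ and $k+2$ the content $z^0_\ell$ lies between $Z_{k-2,\ell}$ and $Z_{k+1,\ell}$, up to $O(k+\log L)$. Hence $bz^0_\ell(n)\to+\infty$. By (C.1), the output action $-b$ is dominated from some episode on.

Let $\chi_m$ indicate that this action is used in episode $m$. In the following, sums and products range over the visits to $o$. By Lemma 2b), the sums of $\alpha(m)(\chi_m-0.09)$ over late intervals are bounded above. Apply (S) with the weights $\beta/\alpha$, and then again with the increasing weights $\prod_{m<i<n}(1-\beta(i))$. For all large $n_1$ and all $n>n_1$, this gives

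$$\sum_{n_1\le m<n}\beta(m)(\chi_m-0.09)\prod_{m<i<n}(1-\beta(i))\le O\big(\beta(n_1)/\alpha(n_1)\big).$$

Unroll (3) from $n_1$, noting that $b\,r(o,a)=1-2\chi_m$. By (P4), the contribution of $J_{n_1}$ vanishes. Letting $n\to\infty$ and then $n_1\to\infty$ gives $\liminf bJ_n\ge0.82$.

The remaining assertions of Lemma 4 follow directly from the construction in C.1. □

## Appendix D. Proof of Theorem 2

### D.1. A map that reads the digits of its parameter

For signs $b_1,b_2,\ldots\in\{-1,1\}$, put $\theta=\sum_{i\ge1}2b_i3^{-i}$. Then $1/3\le b_1\theta\le1$. The $3$-Lipschitz map $\sigma(x)=3x-2\operatorname{clip}(3x,1)$ deletes the first digit of $\theta$.

Iterating $\sigma$ indefinitely would amplify early errors. We therefore reload $\theta$ in rounds of increasing length. On vectors $(S,X,U,U',Y)$, define

$$F^{\rm shift}=(S,\ 3X-2\operatorname{clip}(3X,S),\ 2U,\ U',\ Y),$$
$$F^{\rm load}=(S,\ \theta S,\ U',\ U'/2,\ X),$$
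$$F_\theta=12\Big[F^{\rm shift}+\operatorname{clip}\big(F^{\rm load}-F^{\rm shift},\ 20\max(U-0.6S,0)\big)\Big],$$

where the last clipping is coordinatewise. The map $F_\theta$ has a representation (7) with lists of fixed sizes and coefficients affine in $\theta$. Its first coordinate is always $12S$.

Suppose that $S>0$ and that all coordinates are at most $1.1S$ in absolute value. Then $\|F^{\rm load}-F^{\rm shift}\|\le4S$, and so

$$F_\theta=12F^{\rm shift}\ \text{ if }U\le0.6S,\qquad F_\theta=12F^{\rm load}\ \text{ if }U\ge0.8S.\tag{D.1}$$

**Lemma 6 (Reading digits in the presence of errors).** *Fix $C$, and let $L$ be large in terms of $C$. Let $|\theta-1|\le10^{-3}$ and $Z_0=\sqrt L\,(1,1,\tfrac12,\tfrac14,0)$. Suppose that $(Z_k)$ satisfies (8) for $F_\theta$. If the digits of $\theta$ are eventually equal to $b$, then $bZ_{k,5}/k\to+\infty$.*

**Proof.** The first coordinate satisfies $S_k\ge12^k\sqrt L/2$. Write $v_k=Z_k/S_k=(1,x,u,u',y)$. As long as $\|v_k\|\le1.1$, homogeneity and (8) give, for large $L$,

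$$\|v_{k+1}-F_\theta(v_k)/12\|\le10^{-3}6^{-k}.\tag{D.2}$$

We compare $v_k$ with a nominal sequence. Round $j\ge1$ starts with $(x,u,u')=(\theta,2^{-j},2^{-j-1})$. It performs $j$ shifts, after which $u=1$, and then one load. The load sets $y=\sigma^j(\theta)$ and starts round $j+1$. For $j\ge2$, round $j$ starts at an index $k\ge j$.

As long as the actual and nominal sequences use the same operations, the following bounds hold.

- The nominal $u$ and $u'$ at index $k$ are at least $2^{-k-2}$. Neither operation enlarges the maximum of their relative errors. By (D.2), that maximum stays at most $\sum_k10^{-3}6^{-k}2^{k+3}=0.012$.
- In round $1$, the error in $x$ is at most $0.004$. In round $j\ge2$, it is at most $3^j\sum_{k\ge j-1}10^{-3}6^{-k}<0.01$.
- The error in $y$ is at most $0.01+\sum_k10^{-3}6^{-k}<0.02$.

These bounds give $\|v_k\|\le1.1$. They also give $u\le0.6$ before each nominal shift and $u\ge0.8$ before each nominal load. By (D.1) and induction, the two sequences always use the same operations.

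During round $j+1$ we therefore have $b_{j+1}y\ge1/3-0.02>1/4$. If the digits are eventually $b$, then $bZ_{k,5}\ge S_k/4$ for all large $k$. □

### D.2. Selection of the parameter

Apply Lemma 4 to the maps $F_\theta$, with one coefficient bound for all $\theta\in[-1,1]$. Fix $L$ large enough for Lemmas 4 and 6, and take $Z_0$ from Lemma 6. By (D.1), $F_\theta(Z_0)$ does not depend on $\theta$, so neither do the offsets.

Initialize each cell at $\exp(-\sum_{x,a}\bar p_{x,a,y}N_{x,a}(0))$, computed with $\theta=1$. Let $\Theta$ consist of the parameters whose first $I$ digits are $+1$. For large $I$, this single initialization meets the requirement of Section 3.1 for all $\theta\in\Theta$, and $|\theta-1|\le10^{-3}$ on $\Theta$. This defines $\mathcal P(\theta,\varrho)$, independently of any schedule.

Fix a schedule and $\eta$. Choose $n_0$ by Lemma 1 with $\eta/4$ in place of $\eta$, and large enough for Lemma 5. Fix $\varrho$, and write $\mathbb P_\theta$ for the probability conditional on $\mathcal N$.

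*1) Eventually constant digits.* Suppose that the digits of $\theta$ are eventually $b$. By Lemmas 4 and 6, every regular run has $\liminf bJ_n\ge0.8$.

Under (2), we can also identify the greedy goal. At $s_0$, the low-level entry of the requested action stays at least $1$, and the other stays at most $\gamma$. The requested door is therefore chosen with conditional probability tending to one. Put $c=(\gamma^{\mathrm h})^2\varrho/|\mathcal X|$. The sample used to update $Q^{\mathrm h}(s_0,i)$ has conditional mean $c\,(1/i+o(1))J_n$, and $|J_n|\le1$. Both goals have infinite $\beta$-mass. By (T), on almost every regular run,

$$\liminf_n bQ^{\mathrm h,n}(s_0,1)\ge0.8c>0.5c\ge\limsup_n bQ^{\mathrm h,n}(s_0,2).\tag{D.3}$$

*2) Open and dense sets.* For a sign $b$ and an integer $m$, let $\mathcal B_{b,m}$ be the event that $bJ_n>3/4$ for some $n\ge m$. Under (2), require in addition that $bQ^{\mathrm h,n}(s_0,1)>bQ^{\mathrm h,n}(s_0,2)$ for that same $n$. Put

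$$\mathcal U_{b,m}=\{\theta\in\Theta:\ \mathbb P_\theta(\mathcal B_{b,m})>1-\eta/3\}.$$

A finite history of states, goals and actions determines the tables independently of $\theta$. Since the links are affine in $\theta$, the probability of that history is continuous in $\theta$. The probability of $\mathcal N$ does not depend on $\theta$. The event $\mathcal B_{b,m}$ is an increasing union of events determined by finitely many episodes, so its probability is lower semicontinuous. Hence $\mathcal U_{b,m}$ is open.

By Step 1 and Lemma 1, $\mathcal U_{b,m}$ contains every parameter whose digits are eventually $b$. These parameters are dense in $\Theta$.

*3) Conclusion.* By Baire's theorem, $\bigcap_{b,m}\mathcal U_{b,m}$ is a dense $G_\delta$ subset of $\Theta$. Take $\theta$ in it. The events $\mathcal B_{b,m}$ decrease in $m$, so $\mathbb P_\theta(\bigcap_m\mathcal B_{b,m})\ge1-\eta/3$ for each sign $b$.

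With conditional probability at least $1-2\eta/3-\eta/4\ge1-\eta$, both intersections occur and the run is regular. This gives a) and, together with Lemma 5, gives b). Multiplying by the lower bound $(1-\varrho)^{n_0}$ on the probability of $\mathcal N$ completes the proof. □
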